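\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newcommand{\Xsf}{\mathsf X}
\newcommand{\Asf}{\mathsf A}
\newcommand{\Gsf}{\mathsf G}
\newcommand{\1}{\mathbf 1}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Global Optimality by Switching]
{Dynamic Programming: \\ Global Optimality from One Policy Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
    Stachurski, Yang and Yang proved that a policy with a strongly irreducible
    transition kernel is optimal everywhere as soon as it is optimal from one
    state, or from one initial distribution.  We derive their theorem in a few
    lines from the definitions, by comparing the policy with a single
    competitor built by switching.  The proof needs no Bellman equation, no
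    existence theorem for optimal policies and no duality theory.  As a result,
    all continuity and compactness assumptions can be dropped.
\end{abstract}

\maketitle

\section{Introduction}

A Markov decision process (MDP) can be solved in two senses.  Classical dynamic
programming asks for a policy $\sigma$ whose lifetime value $v_\sigma(x)$ is
maximal at all states $x$ at once.  Policy gradient methods ask only that
$\sigma$ maximize the number $\int v_\sigma \diff \rho$, where $\rho$ is a chosen
initial distribution.  The second requirement is weaker, since it overlooks
mistakes made at states that are never visited.  When do the two agree?

The main theorem of \citet[Theorem~3.3]{syy} says that they agree whenever the
transition kernel of $\sigma$ is strongly irreducible, even if $\rho$ is a point
mass.  Their proof compares $v_\sigma$ with the value function
$v^* = \sup_s v_s$.  It therefore begins by importing the optimality theory of
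MDPs: $v^*$ is continuous, solves the Bellman equation and is attained by some
policy (their Proposition~2.2).  These facts rest on the maximum theorem and on
measurable selection.  The proof then reduces distributions to single states
(their Lemma~3.1), follows $v^* - v_\sigma$ through all powers of the kernel
(their Lemma~2.3), and concludes with a characterization of irreducibility by
positive linear functionals, taken from \citet{schaefer}.

We prove the theorem without introducing $v^*$.  Given a rival policy $s$, follow
$s$ at the states where it is worth more than $\sigma$, and follow $\sigma$
elsewhere.  The resulting policy is at least as good as both.  It cannot beat
$\sigma$ from $\rho$, so it ties with $\sigma$ at some states.  The chain driven
by $\sigma$ never leaves the set of ties, so irreducibility makes this set the
whole space.  Hence $s$ is nowhere better than $\sigma$.

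Section~\ref{s:lg} writes this out in full.  The argument looks at one transition
of the chain, treats states and distributions together, and applies
irreducibility directly from its definition.  In place of the optimality theory
it has one line, display \eqref{eq:switch}.  It quotes no results, and it applies
to models in which the existence of an optimal policy is not known in advance.

The ingredients have precedents.  That switching between two policies improves on
both is due to \citet{eaton}; see \citet{blackwell} for general state spaces.
The same device is called policy switching by \citet{cgc} and \citet{chang}, who
use it to design algorithms.  The idea that zeros of a nonnegative value gap
spread along the chain is the one behind Lemma~2.3 of \citet{syy}, and the link
between absorbing sets and invariant ideals is standard in the theory of positive
operators.  What we add is the observation that the switched policy can stand in
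for an optimal one, because it takes the same action as $\sigma$ wherever the gap
is zero.  We know of no earlier proof of the theorem along these lines.

Section~\ref{s:mdp} fixes notation and Section~\ref{s:lg} proves the theorem.
The remaining sections are complements.  Section~\ref{s:top} recovers the
companion theorems for continuous policies, Section~\ref{s:ex} gives an example,
and Section~\ref{s:ext} notes two extensions.

\section{Markov Decision Processes}\label{s:mdp}

Here we set up the model and record the one property of lifetime values that we
need.

\subsection{Preliminaries}

The state space $\Xsf$ and the action space $\Asf$ are nonempty metric spaces.
We write $b\Xsf$ for the bounded real Borel functions on $\Xsf$, with the
supremum norm and the pointwise order.  A transition kernel $Q$ on $\Xsf$ acts on
$b\Xsf$ by $(Qf)(x) = \int f(x') Q(x, \diff x')$.  A Borel set $Z \subset \Xsf$
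is \emph{absorbing} for $Q$ if it is nonempty and $Q(x, Z) = 1$ for all
$x \in Z$.

\subsection{Policies and Lifetime Values}

An MDP consists of a discount factor $\beta \in (0,1)$, sets of feasible actions
$\Gamma(x) \subset \Asf$, and, for each pair in
$\Gsf = \{(x,a) : a \in \Gamma(x)\}$, a reward $r(x,a)$ and a Borel probability
measure $P(x,a,\cdot)$ on $\Xsf$.  A \emph{policy} is a Borel map
$s \colon \Xsf \to \Asf$ with $s(x) \in \Gamma(x)$ for all $x$, and $\Sigma$ is
the set of policies.  Put $r_s(x) = r(x, s(x))$ and
$P_s(x, \cdot) = P(x, s(x), \cdot)$.

We assume only that each $r_s$ lies in $b\Xsf$ and each $P_s$ is a transition
kernel.  This is the setting of \citet{syy} with its continuity and compactness
conditions removed.

The \emph{lifetime value} and the \emph{policy operator} of $s$ are
\[
    v_s = \sum_{t \geq 0} (\beta P_s)^t r_s
    \qquad \text{and} \qquad
    T_s w = r_s + \beta P_s w \quad (w \in b\Xsf).
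\]
The map $T_s$ preserves order and fixes $v_s$.  Moreover
$T_s^n w - v_s = \beta^n P_s^n (w - v_s)$ tends to zero uniformly.  Iterating
$T_s$ therefore shows that
\begin{equation}\label{eq:comp}
    w \leq T_s w \quad \implies \quad w \leq v_s,
\end{equation}
and likewise with both inequalities reversed.

A policy $\sigma$ is \emph{optimal} if $v_s \leq v_\sigma$ for every
$s \in \Sigma$.

\section{From Local to Global Optimality}\label{s:lg}

Fix $\sigma \in \Sigma$.  Keeping the labels of \citet{syy}, we compare three
properties:
\begin{enumerate}
    \item[(E1)] for some $x \in \Xsf$, the policy $\sigma$ maximizes
        $s \mapsto v_s(x)$ over $\Sigma$;
    \item[(E2)] for some Borel probability measure $\rho$, it maximizes
        $s \mapsto \int v_s \diff \rho$ over $\Sigma$;
    \item[(E3)] it is optimal.
\end{enumerate}
Clearly (E3) implies (E1), and (E1) implies (E2) with $\rho$ the point mass at
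$x$.  Only the step from (E2) to (E3) requires proof.

\subsection{A Preliminary Result}

The first half of the argument does not involve irreducibility.

\begin{lemma}\label{l:abs}
    If {\rm (E2)} holds and $s \in \Sigma$, then $v_s \leq v_\sigma$ on some set
    $Z$ that is absorbing for $P_\sigma$.
\end{lemma}

\begin{proof}
    Let $\tau \in \Sigma$ equal $s$ on the Borel set $\{v_s > v_\sigma\}$ and
    $\sigma$ elsewhere, and let $w = \max\{v_s, v_\sigma\}$.  If
    $p \in \{s, \sigma\}$ is the policy that this rule selects at $x$, then
    \begin{equation}\label{eq:switch}
        w(x) = v_p(x) = (T_p v_p)(x) \leq (T_p w)(x) = (T_\tau w)(x).
    \end{equation}
    By \eqref{eq:comp}, $w \leq v_\tau$.  In particular,
    $h = v_\tau - v_\sigma$ is nonnegative.  Since $\int h \diff \rho \leq 0$ by
    (E2), the set $Z = \{h = 0\}$ has $\rho$-measure one and so is nonempty.

    At any $x \in Z$ we have $v_s(x) \leq v_\tau(x) = v_\sigma(x)$, which is the
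    claimed inequality.  It also shows that $\tau(x) = \sigma(x)$, and hence
    \[
        0 = h(x) = (T_\tau v_\tau)(x) - (T_\sigma v_\sigma)(x)
          = \beta \int h(x') P_\sigma(x, \diff x').
    \]
    As $h \geq 0$, this gives $P_\sigma(x, Z) = 1$.
\end{proof}

\subsection{Strong Irreducibility}

An \emph{ideal} is a linear subspace $I \subset b\Xsf$ which, along with any $f$,
contains every $g \in b\Xsf$ such that $|g| \leq |f|$.  A kernel $Q$ is
\emph{strongly irreducible} if no ideal other than $\{0\}$ and $b\Xsf$ satisfies
$QI \subset I$.\footnote{This is the definition in \citet{syy}.  It is often
imposed on closed ideals only.  The ideals we use are closed, so our proofs are
valid under either convention.}  We can now prove Theorem~3.3 of \citet{syy}.

\begin{theorem}\label{t:main}
    Properties {\rm (E1)}, {\rm (E2)} and {\rm (E3)} are equivalent for every
    policy $\sigma$ whose kernel $P_\sigma$ is strongly irreducible.
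\end{theorem}

\begin{proof}
    Assume (E2), fix $s \in \Sigma$ and take $Z$ from Lemma~\ref{l:abs}.  The
    functions in $b\Xsf$ that vanish on $Z$ form an ideal $I$.  Because $Z$ is
    absorbing, $P_\sigma I \subset I$ and $\1 \notin I$.  Thus $I = \{0\}$.  But
    $\1_{\Xsf \setminus Z} \in I$, so $Z = \Xsf$ and $v_s \leq v_\sigma$
    everywhere.
\end{proof}

\section{Topological Conditions}\label{s:top}

The proof of the main theorem is complete.  \citet{syy} also treat weaker forms
of irreducibility, which are the relevant ones on uncountable state
spaces.\footnote{Indeed, a strongly irreducible $Q$ exists only if $\Xsf$ is
countable.  For fixed $x$, the ideal
$\{f : (Q^n |f|)(x) = 0 \text{ for all } n \geq 0\}$ is invariant and omits
$\1$, so it is $\{0\}$.  Every state is then an atom of one of the probability
measures $Q^n(x, \cdot)$.}  We check that Lemma~\ref{l:abs} covers these as well.

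A kernel $Q$ is \emph{open set irreducible} if, for each state $x$ and each
nonempty open $U$, some $n \geq 1$ has $Q^n(x, U) > 0$.  Every absorbing set $Z$
is then dense, since $Q^n(x, Z) = 1$ for all $x \in Z$ and all $n$.  A kernel is
\emph{weakly irreducible} if the same condition holds for all Borel sets $U$ with
$\pi(U) > 0$, where $\pi$ is some measure that charges every nonempty open set.
This is a special case of open set irreducibility, so the next result contains
both Theorem~4.2 and Theorem~4.4 of \citet{syy}.

In this section only, we restore the following part of their assumptions:
\begin{enumerate}
    \item[(a)] each $\Gamma(x)$ is compact, and
        $\{x : \Gamma(x) \cap O \neq \emptyset\}$ is open for all open
        $O \subset \Asf$;
    \item[(b)] $r$ is continuous on $\Gsf$, and so is
        $(x,a) \mapsto \int f(x') P(x,a,\diff x')$ for every continuous
        $f \in b\Xsf$.
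\end{enumerate}
We still need no Bellman theory.  To build a rival policy, however, we use the
selection theorem of \citet{krn}: if $\Phi$ sends the points of a measurable
space to nonempty closed subsets of a complete separable metric space, and
$\{x : \Phi(x) \cap O \neq \emptyset\}$ is measurable for every open $O$, then
some measurable $\phi$ satisfies $\phi(x) \in \Phi(x)$ for all $x$.

\begin{theorem}\label{t:open}
    Under {\rm (a)} and {\rm (b)}, properties {\rm (E1)}, {\rm (E2)} and
    {\rm (E3)} are equivalent for every continuous policy $\sigma$ whose kernel
    $P_\sigma$ is open set irreducible.
\end{theorem}

\begin{proof}
    Assume (E2).  By (b), the functions $T_\sigma^n 0$ are continuous, and hence
    so is their uniform limit $v_\sigma$.  Thus
    \[
        D(x,a) = r(x,a) + \beta \int v_\sigma(x') P(x,a,\diff x') - v_\sigma(x)
    \]
    is continuous on $\Gsf$.  If $D \leq 0$, then $T_s v_\sigma \leq v_\sigma$
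    for every $s$, and the reversed form of \eqref{eq:comp} gives (E3).

    Suppose instead that $D(y,b) > 0$ for some $(y,b) \in \Gsf$.  By continuity
    and (a), there are open sets $U \ni y$ and $V \ni b$ such that $D > 0$ on
    $\Gsf \cap (U \times \overline V)$ and
    $\Phi(x) = \overline{\Gamma(x) \cap V}$ is nonempty for all $x \in U$.  We
    verify below that $\Phi$ has a Borel selection on $U$.  Extend it by
    $\sigma$ to obtain a policy $s$.  Then $T_s v_\sigma \geq v_\sigma$, with
    strict inequality on $U$.  By \eqref{eq:comp}, $v_s \geq v_\sigma$, and so
    $v_s = T_s v_s \geq T_s v_\sigma > v_\sigma$ on $U$.  This is impossible,
    because Lemma~\ref{l:abs} gives $v_s \leq v_\sigma$ on a dense set.

    For the selection, note that the probability measure
    $\sum_{n \geq 1} 2^{-n} P_\sigma^n(y, \cdot)$ charges every open ball.
    Disjoint families of open balls are therefore countable, so $\Xsf$ has a
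    countable dense subset $C$.  The closure $\Asf_0$ of
    $\bigcup_{x \in C} \Gamma(x)$ is separable.  It contains every $\Gamma(x)$,
    since $\{x : \Gamma(x) \not\subset \Asf_0\}$ is open by (a) and misses $C$.
    Each $\Phi(x)$ is compact, hence closed in the completion of $\Asf_0$.
    Finally, $\Phi(x)$ meets an open set $O$ exactly when $\Gamma(x)$ meets
    $V \cap O$, and by (a) this is an open condition on $x$.  The selection
    theorem applies.
\end{proof}

\section{A Two-State Example}\label{s:ex}

The proof of Theorem~\ref{t:main} tests (E2) against one policy, namely $\tau$.
Testing it against $s$ alone would not suffice.  Let
$\Xsf = \Asf = \Gamma(x) = \{1,2\}$ and $\beta = 1/2$.  Let the reward be $1$ if
$a = x$ and $0$ otherwise, and let the next state always be uniformly
distributed.  The common kernel $Q$ is strongly irreducible, since an invariant
ideal containing some $f \neq 0$ contains the positive constant $Q|f|$.

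The policies $\sigma \equiv 1$ and $s \equiv 2$ have values
$v_\sigma = (3/2, 1/2)$ and $v_s = (1/2, 3/2)$.  So $\sigma$ beats $s$ at state
$1$ but loses at state $2$.  The switched policy is $\tau(x) = x$, with
$v_\tau = (2,2)$.  It converts the advantage of $s$ at state $2$ into an
advantage at both states, and so reveals that $\sigma$ fails (E2).

\section{Extensions}\label{s:ext}

Section~\ref{s:lg} uses nothing about $\Sigma$ except that it contains the
switched policy.  Theorem~\ref{t:main} therefore holds within any class of
policies that is closed under switching on Borel sets, with (E1)--(E3) read
relative to that class.  The class $\{\sigma, s\}$ of Section~\ref{s:ex} shows
that it can fail for other classes.

\citet[Section~6]{syy} conjecture that their results extend to state-dependent
discounting.  For Theorem~\ref{t:main} in the MDP setting, no new argument is
needed.  Let $\beta \in b\Xsf$ be strictly positive, and suppose that
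$f \mapsto \beta P_s f$ has spectral radius less than one for each
$s \in \Sigma$.  Then $T_s$ still preserves order and its iterates still converge
to $v_s$, so \eqref{eq:comp} holds.  Section~\ref{s:lg} applies as written, with
$\beta(x)$ in place of $\beta$ in the last display of the proof of
Lemma~\ref{l:abs}.  Whether such a model has an optimal policy is a separate
question, for which we refer to \citet{psy}.

\end{document}
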